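\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{A Sharp Worst-Case $\Omega(\sqrt{T\gamma_T\log T/\log\log T})$ Lower Bound\\ for Kernel Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In a kernel bandit problem, a learner maximizes an unknown function from the unit ball of a reproducing kernel Hilbert space using noisy evaluations. The usual benchmark for the minimax regret $R_T^*$ is $\sqrt{T\gamma_T}$, where $\gamma_T$ is the maximum information gain. Ma and Scarlett recently showed that, for every H\"older kernel on $[0,1]^d$, the ratio $R_T^*/\sqrt{T\gamma_T}$ has order between $1/\sqrt{\log T}$ and $\sqrt{\log T}$, and that it has constant order for several standard kernels. We prove that its largest possible order is exactly $\sqrt{\log T/\log\log T}$. A stationary kernel attains this at all large horizons, and in every dimension an isotropic kernel attains it at infinitely many. When $\gamma_T=\Theta(T^\alpha)$ with $\alpha\in(0,1)$, the largest possible order is exactly $(\log T)^{(1-\alpha)/2}$. This is attained at all large horizons by isotropic kernels that are arbitrarily close to a Mat\'ern kernel. Thus, the growth rate of $\gamma_T$ does not determine the order of the regret, even among isotropic kernels.
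\end{abstract}

\section{Introduction}

A kernel bandit algorithm queries an unknown function one point at a time, observes noisy values, and is charged for the suboptimality of each query \cite{Srinivas10}. The function lies in a ball of a known reproducing kernel Hilbert space (RKHS), and the complexity of the kernel is usually summarized by its maximum information gain $\gamma_T$.

Ma and Scarlett \cite{MS26} showed that this summary is accurate up to logarithmic factors. For every non-constant kernel on $[0,1]^d$ with a H\"older continuous feature map, their results give
\begin{equation}\label{eq:window}
R_T^*=\Omega\bigl(\sqrt{T\gamma_T/\log T}\bigr),\qquad R_T^*=O\bigl(\sqrt{T\gamma_T\log T}\bigr).
\end{equation}
The first bound can be attained, and it improves to $\Omega(\sqrt{T\gamma_T})$ when $\gamma_T$ grows like a power of $T$. In every case where they identify the exact rate, it is at most of order $\sqrt{T\gamma_T}$. This leaves the upper half of the range \eqref{eq:window} unexplained, and leads us to ask: \emph{By how much can the minimax regret exceed $\sqrt{T\gamma_T}$, and can it do so at all for an isotropic kernel?}

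All six kernel families examined in \cite{MS26} are isotropic, and isotropy is the main obstacle to a stronger lower bound. To force an extra logarithm, one would like a peaked function that looks equally faint from everywhere except its peak. However, in dimension $d\ge2$, each frequency shell of an isotropic kernel decays with distance, so an adaptive learner can try to approach the peak by following the local signal strength. We prevent this by making the signal strength itself expensive to measure.

We obtain the following results.
\begin{itemize}
\item For every $d\geq1$ and $\alpha\in(0,1)$, we construct an isotropic H\"older kernel with $\gamma_T=\Theta(T^\alpha)$ and $R_T^*=\Theta(\sqrt{T\gamma_T}(\log T)^{(1-\alpha)/2})$. It can be taken uniformly close to a Mat\'ern kernel (Theorem~\ref{thm:poly} and Corollary~\ref{cor:matern}).
\item We construct H\"older kernels with $R_T^*=\Omega(\sqrt{T\gamma_T\log T/\log\log T})$. The bound holds at all large $T$ for a stationary kernel, and at infinitely many $T$ for an isotropic kernel in any given dimension (Theorem~\ref{thm:extreme}).
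\item We show that both rates are the worst possible, up to constant factors (Theorem~\ref{thm:upper}). In particular, the upper bound in \eqref{eq:window} is not tight for any kernel.
\end{itemize}

\subsection{Setup}

Let $\X=[0,1]^d$, and let $k$ be a non-constant continuous positive semidefinite kernel with $k(x,x)\le1$, RKHS norm $\|\cdot\|_k$, and feature map $\phi(x)=k(x,\cdot)$. In round $t$, a possibly randomized policy $\pi$ selects $x_t\in\X$ and observes $f(x_t)$ plus independent $N(0,1)$ noise. We define
\[
R_T(\pi,f):=\sum_{t=1}^T\Bigl(\max_{x\in\X}f(x)-f(x_t)\Bigr),\qquad
R_T^*:=\inf_\pi\sup_{\|f\|_k\le1}\E[R_T(\pi,f)].
\]
This is the model of \cite{MS26} with the norm bound and the noise level both equal to one.

\paragraph{Information Gain and Effective Dimension.}
Writing $\mathbf K$ for the Gram matrix of $x_1,\dots,x_T$, let
\[
\gamma_T:=\tfrac12\max_{x_{1:T}}\log\det(I+\mathbf K),\qquad
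D_T(\lambda):=\max_{x_{1:T}}\tr\bigl(\mathbf K(\mathbf K+\lambda I)^{-1}\bigr).
\]
The second quantity is the maximum effective dimension \cite{Janz26}. Both are nondecreasing in $T$. We write $\gamma_T(k)$ when the kernel needs to be specified.

\paragraph{Kernel Classes.}
A kernel is \emph{H\"older} if $\|\phi(x)-\phi(x')\|_k\le C|x-x'|^\beta$ for some $C,\beta>0$. It is \emph{stationary} (respectively, \emph{isotropic}) if it is the restriction of a continuous positive semidefinite kernel on $\mathbb R^d$ that depends only on $x-x'$ (respectively, on $|x-x'|$). Let $\psi_d(r):=\E[\cos(r\vartheta_1)]$, where $\vartheta$ is uniform on the sphere $\mathbb S^{d-1}$. The isotropic kernels are exactly the functions $\int\psi_d(s|x-x'|)\,\zeta(ds)$ with $\zeta$ a finite nonnegative measure on $[0,\infty)$ \cite{Schoenberg38}.

\paragraph{Other Notations.}
We use $|\cdot|$ for the Euclidean norm, and $\|y\|$ for the distance from a real number $y$ to the nearest integer. An arc is an interval of $\mathbb R/\mathbb Z$. In Section~\ref{sec:block} and Appendices~\ref{app:tech} and~\ref{app:block}, the constant $C$ depends only on $d$, the integer $J$ is sufficiently large in terms of $d$, and $o(1)$ refers to $J\to\infty$. Elsewhere, constants may also depend on the kernel.

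\subsection{Related Work}

\paragraph{Lower Bounds for Kernel Bandits.}
Kernel-specific bounds are given in \cite{Scarlett17,Cai21,Lee25,Iwazaki26}, and general bounds in \cite{MS26}. With the rates of $\gamma_T$ from \cite{Janz26}, all of these are $O(\sqrt{T\gamma_T})$. We are not aware of an earlier isotropic H\"older kernel for which $R_T^*/\sqrt{T\gamma_T}$ is known to be unbounded. Recent kernel constructions establish limitations of particular confidence intervals, estimators, and algorithms \cite{Hu26,Maran26,Xu26}, whereas ours apply to every policy.

\paragraph{Upper Bounds for Kernel Bandits.}
Regret $\sqrt{T\gamma_T}$ up to logarithmic factors goes back to \cite{Valko13}. The sharpest general bound that we know of is the $O(\sqrt{T\gamma_T\log T})$ bound obtained by elimination \cite{Camilleri21,MCS26,MS26}. Our upper bound uses the same type of algorithm, with regularization $\log T$. A free regularization parameter is already present in \cite{Camilleri21}, and \cite{Whitehouse23} shows the benefit of letting it grow with $T$. The improvement therefore takes little work, and our main contribution is the matching lower bound.

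\paragraph{Logarithmic Factors and Adaptive Testing.}
Linear bandits in dimension $n$ can have regret larger than $\sqrt{nT}$ on product action sets \cite{Dani08}, and additional logarithmic factors arise when the action sets change over time \cite{Li19}. Those constructions choose the feature vectors freely. Spreading a signal over many scales of strength and rarity is a familiar source of logarithmic costs in adaptive testing \cite{Goldreich14,Jamieson16}, and we borrow that idea. Our stopped likelihood ratios are a sequential form of the truncated second moment method \cite{Ingster03}. As in \cite{Scarlett17,MS26}, the reference model is the zero function.

\section{The Single-Block Setting}\label{sec:block}

\subsection{Statement of Results}

We first construct an isotropic kernel $k_J$, called a \emph{block}, for each large integer $J$. Set
\begin{gather*}
b:=2^J,\qquad M:=b^9,\qquad K:=b^{18},\qquad N:=b^{41},\qquad m:=JMN/K=Jb^{32},\\
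\Pi:=N^{-22},\qquad \Lambda:=2\pi N^{24},\qquad n:=m\Lambda^{d-1}.
\end{gather*}
We add the subscript $J$ to these parameters when several blocks are present. The exponents serve only to separate scales, and $J=\Theta(\log n)$.

For each \emph{level} $j\in\{1,\dots,J\}$, choose a set $\mathcal P_j$ of $2^jM$ primes in $(2^jK,2^{j+1}K]$, which is possible by the prime number theorem. Put $a_j:=1/(J2^jM)$ and $s_j:=N/(2^jK)$. With the normalized Fej\'er kernel $F_s(y):=(\sin(\pi sy)/(s\sin\pi y))^2$, define
\[
G(y):=\sum_{j=1}^J\sum_{q\in\mathcal P_j}a_jF_{s_j}(qy)=\sum_{|l|\le2N}g_l\cos(2\pi ly).
\]
The Fourier coefficients $g_l=g_{-l}$ are nonnegative and sum to one. At most $\sum_j2^jM\cdot2s_j=2m$ of them are nonzero. The block is
\begin{equation}\label{eq:block}
k_J(r):=\sum_lg_l\,\psi_d\bigl((\Lambda+2\pi l/\Pi)r\bigr),\qquad r=|x-x'|.
\end{equation}
It satisfies $k_J(0)=1$, and all of its frequencies are within $2\Lambda/N$ of $\Lambda$. The next lemma says that it behaves like a kernel of rank $O(n)$.

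\begin{lemma}\label{lem:rank}
For $w\in(0,1]$ and $T\ge1$, we have $\gamma_T(wk_J)\le n'\log(1+wT/n')+w$, where $n':=Cm(\Lambda+\log T)^{d-1}$.
\end{lemma}

With $n$ independent arms, an arm of height $h$ can be found using $O(n/h^2)$ samples. For the block, order $n\log n/h^2$ samples are needed.

\begin{theorem}\label{thm:block}
There is $c_0=c_0(d)\in(0,1)$ such that, for every sufficiently large $J$, some distribution of $z\in\X$ has the following property. If $h>0$ and $1\le Th^2\le c_0nJ$, then the function $f_z(x):=hk_J(|x-z|)$ satisfies
\[
\E[R_T(\pi,f_z)]\ge Th/8\qquad\text{for every policy }\pi,
\]
where the expectation includes the draw of $z$.
\end{theorem}

\subsection{Proofs}

We prove Theorem~\ref{thm:block} here, deferring Lemma~\ref{lem:rank} and the geometric estimates to Appendix~\ref{app:block}.

The idea is as follows. The function $G$ has a narrow spike of height about $a_j$ at each nonzero fraction with denominator in $\mathcal P_j$. Hence, the peak of $f_z$ is surrounded by thin spherical \emph{rings} with $J$ different amplitude levels. The mean square of $f_z$ is of order $h^2/n$, and each level carries a $1/J$ share of it. Sampling one point $s$ times exposes only rings with squared amplitude at least $1/s$. The volumes of these rings form a geometric series with sum $O(sh^2/(nJ))$, which is the source of the factor $J$. The remaining task is to show that many inconclusive observations cannot be combined to aim at a ring. This works because the position of one ring says little about the positions of the others.

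To label the rings, define the subsets of $\mathbb R/\mathbb Z$
\[
\A_j:=\{i/q:q\in\mathcal P_j,\ 1\le i<q\},\qquad \A:=\bigcup_j\A_j.
\]
Let $\delta:=b^{-39}$. For $p=i/q\in\A_j$, write $j(p):=j$, $a_p:=a_j$, and $G_p(y):=a_jF_{s_j}(qy)\one\{\|y-p\|\le\delta\}$. Distinct points of $\A$ are at least $(2bK)^{-2}=b^{-38}/4$ apart, so the $G_p$ have disjoint supports. Moreover,
\begin{equation}\label{eq:count}
4^jMK\le|\A_j|\le2\cdot4^jMK,\qquad |\A|\le3b^{29},\qquad |\A_j|a_j^2\le\frac{2N}{Jm}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
\textbf{Step 1: The prior and the ring model.}
Let $z:=z_0+\Pi u$, where $z_0$ is uniform on $[0,1/2]^d$ and $u$ independently has the uniform law $\mu_0$ on $[0,N^9]^d$.

Call $x$ \emph{regular} if the first coordinate of $x-z_0$ has absolute value at least $N^{-2}$, and let $\varsigma_x$ be the sign of that coordinate. For regular $x$, set
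\[
f_{u,p}(x):=h\,\psi_d(\Lambda|x-z|)\,G_p(\varsigma_x|x-z|/\Pi),
\]
and set $f_{u,p}(x):=0$ otherwise. Let $\bar f_u:=\sum_pf_{u,p}$ and $\Delta:=f_z-\bar f_u$. At any point, at most one $f_{u,p}$ is nonzero, so $|\bar f_u|\le ha_1\le h/4$.

The following lemma collects the geometry that we need. Informally, a \emph{class} records the direction from $z_0$ to a query, and a \emph{view} records where a ring lies relative to the queries in one class.

\begin{lemma}\label{lem:facts}
For each $z_0$, there are a set of at most $b^C$ classes and a set of $V\le b^C$ views, a class $\xi(x)$ for each $x\in\X$, a view $\omega_\xi(u,p)$ for each $(\xi,u,p)$, and nonnegative numbers $A_x$ and $W_x(\omega)$, with the following properties. Write $e_p(u,x):=a_p^2W_x(\omega_{\xi(x)}(u,p))$, let $\mu$ be the product of $\mu_0$ and counting measure on $\A$, and call the sets
\[
\Gamma_{\xi,j,\omega}:=\{(u,p):p\in\A_j,\ \omega_\xi(u,p)=\omega\}
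\]
\emph{atoms}. Then, for all $x,x'\in\X$:
\begin{enumerate}
\item[(a)] $f_{u,p}(x)^2\le e_p(u,x)$ and $V^{-1}\sum_\omega W_x(\omega)\le CA_x/N$.
\item[(b)] $|\A_j|/(2V)\le\mu(\Gamma_{\xi,j,\omega})\le2|\A_j|/V$.
\item[(c)] $\mu_0\{u:\bar f_u(x)\ne0\}\le b^{-7}$, and $\mu\{(u,p)\in\Gamma:\bar f_u(x)\ne f_{u,p}(x)\}\le b^{-7}\mu(\Gamma)$ for every atom $\Gamma$.
\item[(d)] There is a symmetric adjacency relation under which each class is adjacent to at most $3^d$ classes, including itself. If $\xi(x)$ and $\xi(x')$ are not adjacent, then
\[
\int e_p(u,x)e_p(u,x')\,\mu_0(du)\le Ca_p^4A_xA_{x'}/N^2.
\]
\item[(e)] Averaging over the prior, $\E[A_x]\le Ch^2m/n$ and $\E[\Delta(x)^2]\le Cb^{-5}h^2/n$.
\end{enumerate}
\end{lemma}

\textbf{Step 2: Stopped likelihood ratios.}
To avoid overshoots, we embed the interaction in continuous time. Put $x_t:=x_{\lceil t\rceil}$, and let $Y$ be a Brownian motion with drift $f(x_t)$. The policy sees the increments of $Y$ over whole rounds, and its random seed is drawn at time zero. Let $\PP'$, $\PP$, and $\QQ$ be the joint laws of $(z_0,u)$ and the interaction when $f$ is $f_z$, $\bar f_u$, and $0$, respectively. Under $\QQ$, the interaction is independent of $(z_0,u)$.

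We use two standard inequalities for a continuous martingale $\mathcal M$ started at zero \cite[Chapter IV]{RY99}:
\begin{equation}\label{eq:mart}
\Pr\Bigl(\sup_t\mathcal M_t\ge a,\ \langle\mathcal M\rangle_\infty\le v\Bigr)\le e^{-a^2/(2v)},\qquad
\E\sup_t\mathcal M_t^4\le C\,\E\langle\mathcal M\rangle_\infty^2.
\end{equation}

Condition on $z_0$ until Step 6. Define
\[
L_{u,p}(t):=\exp\Bigl(\int_0^tf_{u,p}(x_s)\,dY_s-\frac12\int_0^tf_{u,p}(x_s)^2ds\Bigr),\qquad
S_p(t):=\int_0^te_p(u,x_s)\,ds.
\]
Since the rings are disjoint, $L_u:=\prod_pL_{u,p}$ is the density process of $\PP$ with respect to $\QQ$. Similarly, $L_u/L_{u,p}$ is the exponential $\QQ$-martingale associated with the drift $\bar f_u-f_{u,p}$. For each $u$, let $\tau_u$ be the first time at which one of the following holds:
\begin{equation}\label{eq:stop}
\sum_pS_p=J,\qquad \max_pS_p=1,\qquad \max_p|\log L_{u,p}|=1,\qquad \log L_u=2J.
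\end{equation}
All hitting times are infinite if they do not occur by time $T$. Up to $\tau_u$, we have $L_u\le e^{2J}\le b^3$. Define
\[
Z_0(t):=\int L_u(t\wedge\tau_u)\,\mu_0(du),\qquad
Z_\Gamma(t):=\frac1{\mu(\Gamma)}\int_\Gamma\frac{L_u}{L_{u,p}}(t\wedge\tau_u)\,d\mu
\]
for each atom $\Gamma$. These are continuous $\QQ$-martingales started at $1$, and they depend only on $z_0$ and the interaction. Let $\tau^*$ be the first time at which one of them equals $2$. For a constant $\varepsilon\in(0,1)$ chosen later, let $\tau_A$ be the first time at which $\int_0^tA_{x_s}ds=\varepsilon Jm$. Finally, put $\tau:=\min\{\tau_u,\tau^*,\tau_A,T\}$.

\textbf{Step 3: The averaged likelihood ratios stay bounded.}
By the stochastic Fubini theorem for bounded integrands, $dZ_\Gamma=H_t\,dY_t$, where
\[
H_t=\frac1{\mu(\Gamma)}\int_\Gamma\one\{t\le\tau_u\}\frac{L_u}{L_{u,p}}(t)\,(\bar f_u-f_{u,p})(x_t)\,d\mu.
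\]
The ratio in the integrand is at most $eb^3$. Cauchy--Schwarz and Lemma~\ref{lem:facts}(c) give
\[
H_t^2\le e^2b^6\cdot b^{-7}\cdot\frac1{\mu(\Gamma)}\int_\Gamma\one\{t\le\tau_u\}\bar f_u(x_t)^2\,d\mu.
\]
By Lemma~\ref{lem:facts}(a) and the first rule in \eqref{eq:stop}, integrating over $t$ yields $\langle Z_\Gamma\rangle_T\le e^2J/b$. The same argument applies to $Z_0$. There are at most $b^C$ atoms, so \eqref{eq:mart} gives $\QQ(\tau^*\le T)\le b^C\exp(-b/(2e^2J))$. Hence,
\begin{equation}\label{eq:star}
\PP(\tau=\tau^*)\le b^3\,\QQ(\tau^*\le T)=o(1).
\end{equation}

\textbf{Step 4: No ring receives much signal.}
Let $\Phi_t(j,\omega)\ge0$ be any process determined by $z_0$ and the queries up to time $t$. We claim that
\begin{equation}\label{eq:transfer}
\E_\PP\int_0^\tau\sum_p\Phi_t\bigl(j(p),\omega_{\xi(x_t)}(u,p)\bigr)dt
\le\frac{4e}V\,\E_\QQ\int_0^{\tau_A\wedge T}\sum_{j,\omega}|\A_j|\,\Phi_t(j,\omega)\,dt.
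\end{equation}
To see this, change measure at time $t$. On $\{t\le\tau\}$, the density $L_u(t)$ is at most $e\,(L_u/L_{u,p})(t\wedge\tau_u)$. The factor involving $\Phi_t$ is constant on each atom $\Gamma=\Gamma_{\xi(x_t),j,\omega}$. Integrating the bound on the density over this atom gives $eZ_\Gamma(t)\mu(\Gamma)$, which is at most $4e|\A_j|/V$ when $t\le\tau^*$. This proves \eqref{eq:transfer}.

Let $X_{\xi,\omega}(t):=\int_0^t\one\{\xi(x_s)=\xi\}W_{x_s}(\omega)\,ds$. By Lemma~\ref{lem:facts}(a),
\begin{equation}\label{eq:budget}
\frac1V\sum_{\xi,\omega}X_{\xi,\omega}(\tau_A\wedge T)\le\frac{C\varepsilon Jm}N.
\end{equation}
Taking $\Phi_t(j,\omega)=a_j^2W_{x_t}(\omega)$ in \eqref{eq:transfer}, and using \eqref{eq:count} and \eqref{eq:budget}, we obtain
\begin{equation}\label{eq:first}
\E_\PP\sum_pS_p(\tau)\le C\varepsilon J.
\end{equation}

The key point is that the corresponding sum of squares is smaller by a factor of $J$. Write $S_p=\sum_\xi S_{p,\xi}$, where $S_{p,\xi}:=a_p^2X_{\xi,\omega_\xi(u,p)}$. Since $a_j^2$ is geometric with ratio $1/4$, \eqref{eq:count} implies for every $X\ge0$ that
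\begin{equation}\label{eq:weak}
\sum_j|\A_j|\min\{1,a_j^2X\}^2\le\frac{2N}{Jm}\sum_j\min\{a_j^{-2},a_j^2X^2\}\le\frac{6N}{Jm}X.
\end{equation}
Apply \eqref{eq:transfer} with $\Phi_t(j,\omega)$ equal to the left time derivative of $\min\{1,a_j^2X_{\xi,\omega}(t)\}^2$ at $\xi=\xi(x_t)$. Only this class changes at time $t$, and $S_{p,\xi}\le1$ up to $\tau$. Therefore, \eqref{eq:budget} and \eqref{eq:weak} give
\[
\E_\PP\sum_{p,\xi}S_{p,\xi}(\tau)^2\le C\varepsilon.
\]
For non-adjacent classes, it suffices to use $L_u(\tau)\le b^3$ and Lemma~\ref{lem:facts}(d):
\[
\E_\PP\sum_p\ \sum_{\xi,\xi'\text{ non-adjacent}}S_{p,\xi}(\tau)S_{p,\xi'}(\tau)
\le\frac{Cb^3(Jm)^2}{N^2}\sum_pa_p^4\le\frac{Cb^3J^2a_1^2m}N\le\frac{Cb^3}{M^2}=o(1).
\]
The adjacent pairs contribute at most $3^d\sum_\xi S_{p,\xi}^2$ to $S_p^2$. Consequently,
\begin{equation}\label{eq:second}
\E_\PP\sum_pS_p(\tau)^2\le C\varepsilon+o(1).
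\end{equation}

\textbf{Step 5: The rules in \eqref{eq:stop} are rarely triggered.}
By \eqref{eq:first}, \eqref{eq:second}, and Markov's inequality, each of the first two rules holds at time $\tau$ with $\PP$-probability at most $C\varepsilon+o(1)$.

Under $\PP$, the process $B_t:=Y_t-\int_0^t\bar f_u(x_s)ds$ is a Brownian motion. Since $f_{u,p}\bar f_u=f_{u,p}^2$,
\[
\log L_{u,p}(t)=\int_0^tf_{u,p}(x_s)\,dB_s+\frac12\int_0^tf_{u,p}(x_s)^2ds.
\]
The stochastic integral has quadratic variation at most $S_p(t)$, and the last term is at most $1/2$ up to $\tau$. The third rule thus requires one of these stochastic integrals to reach $1/2$ in absolute value. By the fourth moment bound in \eqref{eq:mart} and by \eqref{eq:second}, this has probability at most $C\varepsilon+o(1)$.

The fourth rule requires $\int\bar f_u(x_s)\,dB_s$ to reach $3J/2$ while its quadratic variation is at most $J$. This has probability at most $e^{-9J/8}$. Altogether,
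\begin{equation}\label{eq:tauu}
\PP(\tau=\tau_u)\le C\varepsilon+o(1).
\end{equation}

\textbf{Step 6: Returning to the original functions.}
Since $\tau_A$ and $\tau^*$ do not depend on $u$ given the interaction,
\[
\PP(\tau=\tau_A)\le\E_\QQ\bigl[Z_0(\tau_A)\one\{\tau_A\le\tau^*\wedge T\}\bigr]\le2\,\QQ(\tau_A\le T).
\]
All estimates so far are uniform in $z_0$, over which we now average. Under $\QQ$, the queries are independent of $(z_0,u)$. Lemma~\ref{lem:facts}(e) and Markov's inequality therefore give
\[
\QQ(\tau_A\le T)\le\frac{CTh^2}{\varepsilon Jn}\le\frac{Cc_0}\varepsilon.
\]
Let $\tau_\Delta$ be the first time at which $\int_0^t\Delta(x_s)^2ds=1/4$. In the same way,
\[
\PP(\tau=T,\ \tau_\Delta\le T)\le b^3\,\QQ(\tau_\Delta\le T)\le Cb^{-2}Th^2/n=o(1).
\]
Combining these bounds with \eqref{eq:star} and \eqref{eq:tauu} gives $\PP(\tau_\Delta\le T)\le C\varepsilon+Cc_0/\varepsilon+o(1)$. We choose $\varepsilon$, then $c_0$, and then $J$ so that this is at most $1/4$.

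For the interaction stopped at $\tau_\Delta\wedge T$, jointly with $(z_0,u)$, the KL divergence from $\PP$ to $\PP'$ equals $\frac12\E_\PP\int_0^{\tau_\Delta\wedge T}\Delta(x_s)^2ds\le1/8$. Pinsker's inequality gives $\PP'(\tau_\Delta\le T)\le1/2$. On the complementary event, Cauchy--Schwarz and $Th^2\ge1$ imply
\[
\sum_{t=1}^Tf_z(x_t)\le\frac{Th}4+\frac{\sqrt T}2\le\frac{3Th}4.
\]
Since $\max f_z=h$, the regret is at least $Th/4$ with probability at least $1/2$.
\end{proof}

\section{Extension to a Fixed Kernel}\label{sec:fixed}

\subsection{Setup}

To obtain a kernel that does not depend on the horizon, we take sums $k=\sum_Jw_Jk_J$ with $w_J\ge0$ and $\sum_Jw_J\le1$. Three standard facts about sums of kernels will be used.
\begin{enumerate}
\item[(S1)] The RKHS unit ball of a sum contains that of each summand. In particular, it contains $hk_J(|\cdot-z|)$ whenever $h^2\le w_J$.
\item[(S2)] Information gain is subadditive in the kernel, because $\log\det(I+\cdot)$ is subadditive on positive semidefinite matrices. Also, $\gamma_T(w_Jk_J)\le w_JT$.
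\item[(S3)] If the feature map of the $J$-th normalized summand is $\ell_J$-Lipschitz, then $\|\phi(x)-\phi(x')\|_k^2\le\sum_Jw_J\min\{4,\ell_J^2|x-x'|^2\}$. Hence, $k$ is H\"older if $\sum_Jw_J\ell_J^{2\beta}<\infty$ for some $\beta\in(0,1]$. For $k_J$, we can take $\ell_J=2\Lambda_J$.
\end{enumerate}

\subsection{Main Results}

\begin{theorem}\label{thm:poly}
For every $d\ge1$ and $\alpha\in(0,1)$, there is an isotropic H\"older kernel on $[0,1]^d$ such that
\[
\gamma_T=\Theta(T^\alpha)\qquad\text{and}\qquad R_T^*=\Theta\bigl(\sqrt{T\gamma_T}\,(\log T)^{(1-\alpha)/2}\bigr).
\]
\end{theorem}

\begin{corollary}\label{cor:matern}
Let $k_\nu$ be a Mat\'ern kernel with smoothness $\nu>0$. For every $\epsilon>0$, there is an isotropic H\"older kernel $k$ with $\sup|k-k_\nu|\le\epsilon$ and $\gamma_T(k)=\Theta(\gamma_T(k_\nu))$ whose minimax regret is
\[
R_T^*=\Theta\bigl(T^{\frac{\nu+d}{2\nu+d}}(\log T)^{\frac\nu{2\nu+d}}\bigr).
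\]
\end{corollary}

For $\nu<2$, the kernel $k_\nu$ itself has minimax regret $\Theta(T^{(\nu+d)/(2\nu+d)})$ \cite{MS26}. The two kernels then have information gains of the same order and regrets of different orders. Without a restriction on the growth of $\gamma_T$, the gap can be larger.

\begin{theorem}\label{thm:extreme}
For every $d\ge1$, there is $c>0$ such that
\[
R_T^*\ge c\sqrt{\frac{T\gamma_T\log T}{\log\log T}}
\]
holds (i) for infinitely many $T$, for some isotropic H\"older kernel on $[0,1]^d$, and (ii) for all sufficiently large $T$, for some stationary H\"older kernel on $[0,1]^d$. When $d=1$, the kernel in (ii) is also isotropic.
\end{theorem}

These three statements are proved in Appendix~\ref{app:fixed}.

\section{Refinements and Comparisons}\label{sec:compare}

\subsection{Comparison with Upper Bounds}

The next result, proved in Appendix~\ref{app:upper}, shows that the preceding examples are extremal.

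\begin{theorem}\label{thm:upper}
Suppose that $k$ is H\"older, or that $k$ is isotropic and $d\ge2$. Then $R_T^*=O(\sqrt{T\log T\cdot D_T(\log T)})$. Consequently,
\[
R_T^*=O\Biggl(\sqrt{T\log T\cdot\min\Bigl\{\frac{\gamma_T}{\log\log T},\ \gamma_{\lceil T/\log T\rceil}\Bigr\}}\Biggr).
\]
\end{theorem}

Table~\ref{tab:rates} summarizes the outcome. Its last row requires no regularity beyond continuity.

\begin{table}[ht]
\centering
\caption{The order of $R_T^*/\sqrt{T\gamma_T}$ on $[0,1]^d$, where $\alpha\in(0,1)$. Each entry in the last column is an upper bound for the whole class and is attained by one kernel in the class at all large $T$.}
\label{tab:rates}
\smallskip
\begin{tabular}{llll}
\toprule
Kernel class & Lower bound \cite{MS26} & Upper bound \cite{MS26} & Exact worst case\\
\midrule
H\"older & $1/\sqrt{\log T}$ & $\sqrt{\log T}$ & $\sqrt{\log T/\log\log T}$\\
H\"older, $\gamma_T=\Theta(T^\alpha)$ & $1$ & $\sqrt{\log T}$ & $(\log T)^{(1-\alpha)/2}$\\
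Isotropic, $d\ge2$, $\gamma_T=\Theta(T^\alpha)$ & $1$ & $\sqrt{\log T}$ if H\"older & $(\log T)^{(1-\alpha)/2}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Can a Growth Condition Remove the Gap?}

In \cite{MS26}, a growth condition on $\gamma_T$ removes the logarithm from the lower bound, and every rate $\Theta(T^\alpha)$ satisfies it. The logarithm in the upper bound is removed there by separate arguments for individual kernels. Theorem~\ref{thm:poly} shows that additional information about the kernel is necessary: none of the rates $\gamma_T=\Theta(T^\alpha)$ with $\alpha\in(0,1)$ implies $R_T^*=O(\sqrt{T\gamma_T})$, even together with isotropy.

A fixed number of derivatives does not imply this bound either. The kernel in Theorem~\ref{thm:poly} has weights $w_J=n_J^{1-1/\alpha}$. For any given $s$, taking $\alpha$ small makes $\sum_Jw_J\Lambda_J^s$ finite, so that the kernel is $s$ times continuously differentiable.

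\section{Conclusion}

We determined, up to constant factors, how far the minimax regret of a H\"older kernel can exceed $\sqrt{T\gamma_T}$, both in general and when $\gamma_T$ grows like a power of $T$. Together with \cite{MS26}, this places the ratio between orders $1/\sqrt{\log T}$ and $\sqrt{\log T/\log\log T}$. Our examples have highly irregular spectra, and they do not give new lower bounds for the standard kernels themselves. We have also not determined whether an isotropic kernel in dimension $d\ge2$ can attain the ratio $\sqrt{\log T/\log\log T}$ at every large horizon.

\subsection*{AI Use Disclosure}
This paper was written by an AI model. Its proofs have not been independently checked.

\appendix

\section{Technical Lemmas}\label{app:tech}

\begin{lemma}\label{lem:farey}
For every level $j$ and every arc $I$ of length at most $8\delta$, at most $4b^{-8}|\A_j|$ points $p\in\A_j$ satisfy $p'-p\in I$ for some $p'\in\A\setminus\{p\}$.
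\end{lemma}
\begin{proof}
Write $p=i/q$ and $p'=i'/q'$. For fixed $q\ne q'$, the differences $p'-p$ are distinct multiples of $1/(qq')$ modulo one, by the Chinese remainder theorem. Since $1/(qq')\ge b^{-38}/4>8\delta$, at most one of them lies in $I$. These pairs account for at most $2^jM\cdot2bM$ points $p$.

If $q=q'$, then $p'-p$ is itself a point of $\A$ with denominator $q$. The arc contains at most one point of $\A$, so $q$ is determined, and this case accounts for at most $2bK$ points. Dividing by $|\A_j|\ge4^jMK$ gives a fraction at most $2bM/K+2b/M=4b^{-8}$.
\end{proof}

\begin{lemma}\label{lem:tail}
We have $0\le G_p(y)\le a_p\min\{1,(N\|y-p\|)^{-2}\}$. Moreover, the even function $\widetilde G:=G-\sum_pG_p$ satisfies $\int_0^1\widetilde G^2\le Cb^{-5}/m$.
\end{lemma}
\begin{proof}
We use $F_s(y)\le\min\{1,(2s\|y\|)^{-2}\}$ and $qs_j\ge N$. If $p$ is the multiple of $1/q$ nearest to $y$, these give $F_{s_j}(qy)\le\min\{1,(N\|y-p\|)^{-2}\}$. This proves the first claim. Separating the terms for which the nearest multiple is zero, it also gives
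\[
0\le\widetilde G(y)\le\min\{1,(N\|y\|)^{-2}\}+E(y),\qquad E(y):=\sum_{p\in\A}\frac{a_p\one\{\|y-p\|>\delta\}}{(N\|y-p\|)^2}.
\]
The square of the first term has integral at most $C/N=CJb^{-9}/m$. The points of $\A$ are $\delta$-separated and $N\delta=b^2$, so $\sup E\le Ca_1b^{-4}$ and $\int E\le2b^{-2}N^{-1}\sum_pa_p$. Since $a_1\le ba_p$, \eqref{eq:count} yields $\int E^2\le Cb^{-5}N^{-1}\sum_pa_p^2\le Cb^{-5}/m$.
\end{proof}

\begin{lemma}\label{lem:bessel}
For $r>0$, both $|\psi_d(\Lambda r)|$ and $|k_J(r)|$ are at most $C(\Lambda r)^{-(d-1)/2}$. For $r\ge N^{-3}$,
\[
|k_J(r)-\psi_d(\Lambda r)G(r/\Pi)|\le CN^{-1}(\Lambda r)^{-(d-1)/2}.
\]
\end{lemma}
\begin{proof}
The function $\psi_d(v)$ is a constant multiple of $v^{1-d/2}$ times the Bessel function of order $d/2-1$. Its expansion \cite{DLMF} gives, for $v\ge1$,
\[
\psi_d(v)=c_dv^{-(d-1)/2}\bigl(\cos(v-(d-1)\pi/4)+O(1/v)\bigr).
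\]
Together with $|\psi_d|\le1$, this proves the first claim. For $|s|\le2\Lambda/N$ and $r\ge N^{-3}$, it also gives
\[
\tfrac12\bigl[\psi_d((\Lambda+s)r)+\psi_d((\Lambda-s)r)\bigr]=\psi_d(\Lambda r)\cos(sr)+O\bigl(N^{-1}(\Lambda r)^{-(d-1)/2}\bigr).
\]
Set $s=2\pi l/\Pi$ and average with the weights $g_l$.
\end{proof}

\begin{lemma}\label{lem:equi}
Let $u$ be uniform on an axis-parallel cube $U$ of side $\ell\ge\sqrt d$, and let $\theta,\theta'$ be unit vectors.
\begin{enumerate}
\item[(i)] The density of $\theta\cdot u$ modulo one lies in $[1/2,2]$.
\item[(ii)] If $\Psi\ge0$ and $|v|,|v'|\le\ell$, then $\E[\Psi(u)]\le5^d\sup_{y\in\mathbb R^d}\int_0^1\int_0^1\Psi(y+sv+s'v')\,ds\,ds'$.
\item[(iii)] If $\ell\sin\angle(\theta,\theta')\ge1$, then $(\theta\cdot u,\theta'\cdot u)$ modulo one has density at most $5^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Some coordinate of $\theta$ has magnitude at least $1/\sqrt d$. Given the other coordinates of $u$, the variable $\theta\cdot u$ is uniform on an interval of length at least one, which proves (i). Let $U^+$ be the concentric cube of side $5\ell$. Then $U\subseteq U^++sv+s'v'$ for all $s,s'\in[0,1]$, and integrating gives (ii). For (iii), apply (ii) with the basis $v,v'$ dual to $\theta,\theta'$ in their span. Both of these vectors have length $1/\sin\angle(\theta,\theta')$.
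\end{proof}

\section{Omitted Proofs from Section~\ref{sec:block}}\label{app:block}

\subsection{Proof of Lemma~\ref{lem:rank} (Information Gain of a Block)}

A feature map for $k_J$ sends $x$ to the function
\[
(l,\vartheta)\mapsto\sqrt{g_l}\exp\bigl(\mathrm i(\Lambda+2\pi l/\Pi)\vartheta\cdot x\bigr),
\]
where we use the real part of the $L^2$ inner product for counting measure times the uniform law on $\mathbb S^{d-1}$. Truncate the exponential series below degree $D:=\lceil2e^2\sqrt d\Lambda+\log T\rceil$. The error in norm is at most $(2\sqrt d\Lambda)^D/D!\le e^{-D}\le1/T$.

Polynomials of degree less than $D$ on $\mathbb S^{d-1}$ form a space of dimension at most $CD^{d-1}$. Hence, every feature vector is within $1/T$ of one subspace of dimension at most $n'$. Projecting onto this subspace splits any $T\times T$ Gram matrix as $\mathbf K'+\mathbf K''$, where both parts are positive semidefinite, $\operatorname{rank}\mathbf K'\le n'$, $\tr\mathbf K'\le T$, and $\tr\mathbf K''\le1$. Subadditivity and Jensen's inequality give $\log\det(I+w\mathbf K)\le n'\log(1+wT/n')+w$. \qed

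\subsection{Proof of Lemma~\ref{lem:facts} (Geometry of the Rings)}

\textbf{Definitions.}
For regular $x$, put $\theta_x:=\varsigma_x(x-z_0)/|x-z_0|$ and $\rho_x:=\varsigma_x|x-z_0|/\Pi$. We have $|z-z_0|\le\sqrt dN^{-13}\le|x-z_0|/2$, so Taylor's theorem gives
\begin{equation}\label{eq:linear}
\bigl|\varsigma_x|x-z|/\Pi-(\rho_x-\theta_x\cdot u)\bigr|\le\frac{\Pi|u|^2}{|x-z_0|}\le\frac d{N^2}\le\frac1N.
\end{equation}
Every $\theta_x$ belongs to the set of unit vectors with first coordinate at least $N^{-2}/\sqrt d$. Two vectors in this set satisfy
\begin{equation}\label{eq:sine}
\sin\angle(\theta,\theta')=\tfrac12|\theta-\theta'||\theta+\theta'|\ge N^{-2}|\theta-\theta'|/\sqrt d.
\end{equation}
Partition this set by a cubic grid of side $N^{-6}$. The nonempty pieces are the classes, and two classes are adjacent if their closed grid cubes meet. Fix a vector $\theta_\xi$ in each class, and let $\xi(x)$ be the class containing $\theta_x$.

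Partition $[0,N^9]^d$ into cubes $U$ of side $N^4$, with a chosen corner $u_U$ for each. Partition $\mathbb R/\mathbb Z$ into $N$ equal arcs $I$ with left endpoints $y_I$. The views are the $V=N^{5d+1}$ pairs $(U,I)$, and
\[
\omega_\xi(u,p)=(U,I)\quad\Longleftrightarrow\quad u\in U\ \text{ and }\ \theta_\xi\cdot u+p\in I.
\]
For regular $x$ and a sufficiently large $C_0=C_0(d)$, define $A_x:=C_0h^2(\Lambda|x-z_0|)^{1-d}$ and
\begin{equation}\label{eq:W}
W_x(U,I):=A_x\bigl(1+N\|\rho_x-(\theta_x-\theta_{\xi(x)})\cdot u_U-y_I\|\bigr)^{-2}.
\end{equation}
For irregular $x$, set $A_x=W_x=0$ and assign a fixed class. Parts (a), (c), and (d) are trivial for such points, so we assume regularity when proving them.

\textbf{Proof of (a) and (b).}
Suppose that $(U,I)=\omega_{\xi(x)}(u,p)$. Since $|\theta_x-\theta_{\xi(x)}||u-u_U|\le dN^{-2}$, the argument of $\|\cdot\|$ in \eqref{eq:W} is within $2/N$ of $\rho_x-\theta_x\cdot u-p$ modulo one. Thus,
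\begin{equation}\label{eq:envelope}
\tfrac19e_p(u,x)\le a_p^2A_x\bigl(1+N\|\rho_x-\theta_x\cdot u-p\|\bigr)^{-2}\le9e_p(u,x).
\end{equation}
Now \eqref{eq:linear}, Lemmas~\ref{lem:tail} and~\ref{lem:bessel}, and $|x-z|\ge|x-z_0|/2$ give $f_{u,p}(x)^2\le e_p(u,x)$. For each $U$, the sum of \eqref{eq:W} over $I$ is at most $CA_x$, which completes (a). Part (b) follows from Lemma~\ref{lem:equi}(i) applied to $U$.

\textbf{Proof of (c).}
By \eqref{eq:linear}, $f_{u,p'}(x)\ne0$ implies
\begin{equation}\label{eq:hit}
\|\rho_x-\theta_x\cdot u-p'\|\le2\delta.
\end{equation}
The $2\delta$-neighborhood of $\A$ has measure at most $12b^{-10}$, so Lemma~\ref{lem:equi}(i) proves the first claim.

For the second, fix an atom with labels $\xi$, $j$, and $(U,I)$. For $u\in\mathbb R^d$, let $\Psi(u)$ count the points $p\in\A_j$ such that $\theta_\xi\cdot u+p\in I$ and \eqref{eq:hit} holds for some $p'\ne p$. In view of (b), it suffices to show that the average of $\Psi$ over $U$ is at most $Cb^{-8}|\A_j|/N$.

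If $|\theta_x-\theta_\xi|>1/N$, then \eqref{eq:sine} allows us to apply Lemma~\ref{lem:equi}(iii) to $U$. The average is at most $5^d\cdot12b^{-10}|\A_j|/N$.

If $|\theta_x-\theta_\xi|\le1/N$, fix $y\in\mathbb R^d$ and consider $u=y+s\theta_\xi$ with $s\in[0,1]$. For a counted point $p$, the following hold modulo one: $p$ is within $1/N$ of $y_I-\theta_\xi\cdot y-s$, and $p'$ is within $2\delta+1/N$ of $\rho_x-\theta_x\cdot y-s$. Hence, $p'-p$ lies in an arc of length $8\delta$ that does not depend on $s$. By Lemma~\ref{lem:farey}, at most $4b^{-8}|\A_j|$ points $p$ are ever counted. Each is counted on a set of $s$ of measure at most $1/N$. Lemma~\ref{lem:equi}(ii) with $v=\theta_\xi$ and $v'=0$ gives the required bound.

\textbf{Proof of (d).}
Non-adjacency implies $|\theta_x-\theta_{x'}|\ge N^{-6}$. By \eqref{eq:sine}, Lemma~\ref{lem:equi}(iii) applies to the whole cube $[0,N^9]^d$. Combine it with \eqref{eq:envelope} and $\int_0^1(1+N\|y\|)^{-2}dy\le2/N$.

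\textbf{Proof of (e).}
Both $z_0$ and $z$ have densities at most $2^d$ on $\X$. Polar coordinates centered at $x$ give $\E[A_x]\le Ch^2\Lambda^{1-d}=Ch^2m/n$.

Write $r=|x-z|$. If $x$ is regular, then $r\ge N^{-3}$, and Lemma~\ref{lem:bessel} gives
\[
\Delta(x)^2\le Ch^2(\Lambda r)^{1-d}\bigl(\widetilde G(r/\Pi)^2+N^{-2}\bigr).
\]
By polar integration, periodicity, and Lemma~\ref{lem:tail}, this case contributes at most $Ch^2\Lambda^{1-d}b^{-5}/m=Cb^{-5}h^2/n$.

If $x$ is irregular, then $\Delta(x)^2=h^2k_J(r)^2\le Ch^2(\Lambda r)^{1-d}$, and the first coordinate of $x-z$ has magnitude at most $2N^{-2}$. Thus, either $r\le1/N$, or the first coordinate of $(x-z)/r$ has magnitude at most $2/N$. The latter directions have spherical measure at most $C/N$. This case contributes at most $Ch^2\Lambda^{1-d}/N=CJb^{-9}h^2/n$. \qed

\section{Omitted Proofs from Section~\ref{sec:fixed}}\label{app:fixed}

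All sums over $J$ start at a sufficiently large index. We use $2\le n_{J+1}/n_J\le C$ and $\log n_J=\Theta(\log\Lambda_J)=\Theta(J)$.

\subsection{Proof of Theorem~\ref{thm:poly} and Corollary~\ref{cor:matern} (Polynomial Growth)}

Take $w_J:=n_J^{1-1/\alpha}$. The kernel $k=\sum_Jw_Jk_J$ is isotropic, and it is H\"older by (S3).

\textbf{Step 1: Information gain.}
There are $O(\log\log T)$ blocks with $\Lambda_J<\log T$. Since $m_J\le\Lambda_J$, each contributes $O((\log T)^{d+1})$ by Lemma~\ref{lem:rank}. The other blocks contribute at most
\[
1+C\sum_Jn_J\log\bigl(1+Tn_J^{-1/\alpha}\bigr)=O(T^\alpha).
\]
Indeed, the $i$-th term below the index at which $n_J$ crosses $T^\alpha$ is $O((i+1)2^{-i}T^\alpha)$. The terms above that index are bounded by the geometrically decreasing sequence $Tn_J^{1-1/\alpha}$. Thus, (S2) gives $\gamma_T=O(T^\alpha)$.

\textbf{Step 2: Regret.}
For large $T$, let $J$ be the smallest index with $T\le c_0Jn_J^{1/\alpha}$. Then $J=\Theta(\log T)$ and $n_J=\Theta((T/\log T)^\alpha)$. With $h^2:=w_J$, we have $Th^2\le c_0n_JJ$ and $Th^2=\Theta(n_JJ)$. Theorem~\ref{thm:block} and (S1) yield
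\begin{equation}\label{eq:polylower}
R_T^*\ge Th/8=\Omega\bigl(\sqrt{T\log T\,(T/\log T)^\alpha}\bigr).
\end{equation}
Theorem~\ref{thm:upper} and Step 1 give the matching upper bound. Comparing \eqref{eq:polylower} with Theorem~\ref{thm:upper} also shows that $\gamma_{\lceil T/\log T\rceil}=\Omega((T/\log T)^\alpha)$. Every large integer has the form $\lceil T/\log T\rceil$, so $\gamma_T=\Theta(T^\alpha)$. This proves the theorem.

\textbf{Step 3: Perturbing a Mat\'ern kernel.}
Let $\alpha:=d/(2\nu+d)$. The kernel $k_\nu$ is H\"older \cite{MS26} and satisfies $\gamma_T(k_\nu)=\Theta(T^\alpha)$ \cite{Janz26}. Start the sum late enough that $w:=\sum_Jw_J\le\min\{\epsilon/2,1\}$, and set $k:=(1-w)k_\nu+\sum_Jw_Jk_J$. Then $\sup|k-k_\nu|\le2w\le\epsilon$, and (S2) gives $\gamma_T(k)=O(T^\alpha)$. Step 2 applies without change. \qed

\subsection{Proof of Theorem~\ref{thm:extreme} (The Largest Gap)}

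\textbf{Part (i).}
Use only indices $J$ that are powers of $4$, with $w_J:=1/n_J$. The resulting isotropic kernel is H\"older by (S3). For a large index $J$ of this form, take $T:=\lfloor c_0Jn_J^2\rfloor$ and $h^2:=w_J$. Then $\log T=\Theta(J)$, and Theorem~\ref{thm:block} gives $R_T^*=\Omega(\sqrt{Tn_JJ})$.

By Lemma~\ref{lem:rank}, block $J$ contributes $O(n_J\log J)$ to $\gamma_T$, and the earlier blocks contribute $O(n_{J/4}(\log T)^d)=O(n_J)$. Since $n_{4J}\ge n_J^3\ge T$, the later blocks contribute at most $2T/n_{4J}\le2$. Hence, $\gamma_T=O(n_J\log\log T)$, which proves (i).

\textbf{Part (ii).}
It suffices to take $d=1$, since a kernel that ignores the other coordinates has the same regret and information gain. In this case $\psi_1=\cos$ and $n=m$. The block $k_J$ is an even trigonometric polynomial of period one, with rank at most $4m$ and Lipschitz constant at most $4\pi N^{24}$.

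\textbf{Step 1: Combine independent copies.}
Let $\ell:=\lceil\log J\rceil$ and $H:=N^{25}$. Define a stationary kernel of rank at most $4\ell m$, and a random function, by
\[
\kappa_J(x-x'):=\frac1\ell\sum_{i=0}^{\ell-1}k_J\bigl(H^i(x-x')\bigr),\qquad
f(x):=\frac h\ell\sum_{i=0}^{\ell-1}k_J(H^ix-z_i),
\]
where the $z_i$ are independent draws from the prior in Theorem~\ref{thm:block}. If $\phi_J$ is the feature map of $k_J$, then $\kappa_J$ has features $\ell^{-1/2}(\phi_J(H^ix))_i$, and $f$ has coefficient vector $h\ell^{-1/2}(\phi_J(z_i))_i$. Thus, $\|f\|_{\kappa_J}\le h$.

By choosing the base-$H$ digits of $x$, we can ensure that $\|H^ix-z_i\|\le1/H$ for all $i$. Therefore, $\max f\ge h(1-4\pi/N)\ge15h/16$.

Suppose that $Th^2=c_0\ell^2mJ$. Fix $i$ and condition on the other shifts. The other summands can then be simulated, so any policy for $f$ gives a policy for $(h/\ell)k_J(\cdot-z_i)$ that queries $H^ix_t$ modulo one. Theorem~\ref{thm:block} implies $\E\sum_tk_J(H^ix_t-z_i)\le7T/8$. Averaging over $i$ gives
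\begin{equation}\label{eq:copies}
\E[R_T(\pi,f)]\ge Th/16.
\end{equation}

\textbf{Step 2: Sum the kernels.}
Let $k:=\sum_J\kappa_J/J!$. The features of $\kappa_J$ have Lipschitz constant $O(H^\ell)=(J!)^{O(1)}$, so $k$ is H\"older by (S3). Write $\tilde n_J:=\ell m$ and $T_J:=c_0\ell^2mJ\cdot J!$, and note that $2\le\tilde n_{J+1}/\tilde n_J\le C$.

For $T_J\le T<T_{J+1}$, we have $\log T=\Theta(\ell J)$ and $\log\log T=\Theta(\log J)$. The value of $h$ in Step 1 satisfies $h^2\le1/J!$. Hence, \eqref{eq:copies} and (S1) give $R_T^*=\Omega(\sqrt{T\tilde n_J\log T})$.

It remains to bound $\gamma_T$. By (S2) and the rank bound,
\[
\gamma_T\le4\sum_{J'}\tilde n_{J'}\log\Bigl(1+\frac T{J'!\,\tilde n_{J'}}\Bigr),\qquad\text{where }T\le CJ^3J!\,\tilde n_J.
\]
For $J'\le J+2$, the logarithm is $O((1+|J-J'|)\log J)$ and $\tilde n_{J'}\le C2^{J'-J}\tilde n_J$. The terms with $J'\ge J+3$ sum to $O(T/(J+3)!)=O(\tilde n_J)$. Thus, $\gamma_T=O(\tilde n_J\log\log T)$, which proves (ii). \qed

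\section{Omitted Proofs from Section~\ref{sec:compare}}\label{app:upper}

For points $x_1,\dots,x_t$, let $S:=\sum_i\phi(x_i)\otimes\phi(x_i)$. This operator has the same nonzero eigenvalues as the Gram matrix. The first lemma is an exact-design version of the Kiefer--Wolfowitz argument \cite{KW60}.

\begin{lemma}\label{lem:design}
For every nonempty compact $\mathcal V\subseteq\X$, integer $t\ge1$, and $\lambda\ge1$, there are $x_1,\dots,x_t\in\mathcal V$ such that $\langle\phi(x),(S+\lambda I)^{-1}\phi(x)\rangle\le2D_t(\lambda)/t$ for all $x\in\mathcal V$.
\end{lemma}
\begin{proof}
Choose the points to maximize $\det(I+S/\lambda)$. The numbers $\ell_i:=\langle\phi(x_i),(S+\lambda I)^{-1}\phi(x_i)\rangle$ sum to at most $D_t(\lambda)$, so $\ell_i\le D_t(\lambda)/t$ for some $i$. Let $S'$ be $S$ with its $i$-th term removed, and put $v(x):=\langle\phi(x),(S'+\lambda I)^{-1}\phi(x)\rangle\le1$. By the rank-one determinant formula, $x_i$ maximizes $v$ on $\mathcal V$. Also, $\ell_i=v(x_i)/(1+v(x_i))\ge v(x_i)/2$. The claim follows from $S\succeq S'$.
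\end{proof}

\begin{lemma}\label{lem:Dgamma}
For $\lambda\ge1$, we have $D_T(\lambda)\le\min\{2\gamma_T/\log(1+\lambda),\ 6\gamma_{\lceil T/\lambda\rceil}\}$.
\end{lemma}
\begin{proof}
Concavity gives $y/(y+\lambda)\le\min\{1,y/\lambda\}\le\log(1+y)/\log(1+\lambda)$ for $y\ge0$. Summing over eigenvalues proves the first bound.

For the second, we use a trace comparison from \cite{MS26}. Let $t:=\lceil T/\lambda\rceil$, and let $S$ be the $t$-point design on $\X$ given by Lemma~\ref{lem:design} with regularization one. If $\lambda S'$ is the operator of any $T$-point design, then
\[
\tr\bigl(S'(S'+I)^{-1}\bigr)\le\tr\bigl((S'+S)(S'+S+I)^{-1}\bigr)\le\tr\bigl((S'+S)(S+I)^{-1}\bigr)\le\frac T\lambda\cdot\frac{2D_t(1)}t+D_t(1).
\]
This is at most $3D_t(1)$, and $D_t(1)\le2\gamma_t$ because $y/(1+y)\le\log(1+y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $T$ be large, and write $\lambda:=\log T$ and $D:=D_T(\lambda)$. Repeating a point with $k(x,x)>0$ shows that $D\ge1/2$.

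\textbf{Step 1: Discretization.}
We claim that restricting the policy to a grid with $T^{O(1)}$ points adds $O(\sqrt{T\lambda D})$ to the regret. For a H\"older kernel, such a grid approximates every feature vector to within $1/T$, which suffices.

Suppose instead that $k(r)=\int\psi_d(sr)\,\zeta(ds)$ with $d\ge2$, and let $\eta:=\zeta((T^4,\infty))$. Since $1-\psi_d(v)\le\min\{v^2/2,2\}$, a grid of spacing $T^{-5}$ approximates every feature vector to within $(dT^{-2}+4\eta)^{1/2}$.

To bound $\eta$, take $T$ collinear points with spacing $1/T$. The frequencies above $T^4$ contribute a Gram matrix with diagonal entries $\eta$. Its off-diagonal entries have magnitude at most $C\eta T^{-3/2}$, because $|\psi_d(v)|\le Cv^{-1/2}$. Hence, the full Gram matrix is at least $(\eta/2)I$, and $D\ge T\eta/(4\lambda)$. Thus, $T\sqrt\eta\le2\sqrt{T\lambda D}$, which proves the claim.

\textbf{Step 2: Elimination.}
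Start with the whole grid active. In phase $i=0,1,\dots$, query the $2^i$-point design from Lemma~\ref{lem:design} on the active set, and stop when $T$ queries have been made in total. After each complete phase, form $\hat f:=(S+\lambda I)^{-1}\sum_sy_s\phi(x_s)$ from the observations $y_s$ of that phase.

Let $v(x):=\langle\phi(x),(S+\lambda I)^{-1}\phi(x)\rangle$, so that $v(x)\le2D/2^i$ at active points. Given the earlier phases, $\hat f(x)-f(x)$ is Gaussian with variance at most $v(x)$. Its mean is $-\lambda\langle\phi(x),(S+\lambda I)^{-1}f\rangle$, which has magnitude at most $\sqrt{\lambda v(x)}$. By a union bound, with probability at least $1-1/T$, the error at every active point in every complete phase $i$ is at most $\epsilon_i:=C\sqrt{\lambda D/2^i}$.

After phase $i$, retain the active points whose estimates are within $2\epsilon_i$ of the largest active estimate. On the above event, the best grid point survives, and every survivor is within $4\epsilon_i$ of its value. Since $|f|\le1$, the first round and the failure event together cost at most $4$ in expectation. The expected regret relative to the grid is therefore at most
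\[
4+\sum_{i:\,2^i\le T}2^{i+1}\cdot4\epsilon_i=O\bigl(\sqrt{T\lambda D}\bigr).
\]
Together with Step 1, this proves the first bound. The second follows from Lemma~\ref{lem:Dgamma}.
\end{proof}

\end{document}
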